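# Every Layer Counts: A Depth Hierarchy for Deep Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep forest stacks layers of tree ensembles, and each layer appends its predicted class probabilities to the features of the next. Lyu, Wu, Zheng and Ye (2024) proved that a long cascade can be exponentially smaller than a single tree or a single forest. This leaves open whether any layer beyond the second adds expressive power.

This work proves that every layer does. For each fixed $D$, an explicit concept on $n$ binary features is expressed exactly by $D+1$ layers, with one forest per layer and at most $2n$ leaves in total. With $D$ layers, $n^{\Omega(\log n)}$ leaves are needed to do noticeably better than random guessing. The lower bound allows any width, any tree size, arbitrary real leaf values, and $n^{\Omega(1)}$ forests per layer. The gap remains superpolynomial for depths up to $n^{o(1)}$. For fixed $D\ge2$, a gap of $n^{\omega(\log n)}$ would improve a circuit lower bound from 1993, and an exponential gap would prove that majority is not in $\mathsf{ACC}^0$.

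## 1 Introduction

Random forests [5] gain accuracy by averaging many trees, whereas neural networks gain it by composing many layers. The deep forest of Zhou and Feng [27] does both. Each layer holds a few forests, each forest averages hundreds of trees, and the resulting class probabilities are passed on together with the raw features. The number of layers is the *depth*, the number of trees in a layer is the *width*, and the number of leaves in a tree is the *tree size*.

The design assumes that a further layer provides something that more or larger trees cannot. The evidence is mixed. Arnould, Boyer and Scornet [1] found that the first two layers account for the improvement on their benchmarks, and concluded that depth is not an important feature of the model.

Lyu, Wu, Zheng and Ye [14] supported the assumption with approximation bounds. They showed that a cascade of small trees expresses parity with linearly many leaves, while a single tree or forest needs exponentially many. However, once class probabilities are forwarded, parity needs only two layers. A forest of stumps computes the fraction of ones, and a single tree reads the parity from that fraction. The following question therefore remains.

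> Can every deep forest be replaced by one with two layers, or with some other fixed number of layers, at a polynomial cost in width and tree size?

The difficulty is that two layers are already very expressive. At quasi-polynomial size they simulate the circuit class $\mathsf{ACC}^0$ (Section 4.4).

**Contributions.** We show that not even one layer can be removed at polynomial cost.

- At every fixed depth, removing one layer can raise the size from $2n$ to $n^{\Omega(\log n)}$, even for error close to $1/2$ (Theorem 1). This also holds if the shallower model forwards the prediction of every individual tree (Theorem 2).
- The separation stays superpolynomial when the depth and the number of forests per layer are as large as $n^{o(1)}$ (Theorem 3).
- From depth two on, the order of the exponent in Theorem 1 cannot be raised without new circuit lower bounds (Theorem 4).

**Organization.** Section 2 reviews earlier work, and Section 3 defines the models. Section 4 states the results and explains the proofs. Section 5 concludes. Complete proofs are in the appendices.

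## 2 Related work

Theoretical work on deep forests has studied margin distributions [15] and the risk and consistency of two-layer models [1, 13]. Kumano and Akutsu [12] compare single forests with decision diagrams and neural networks. The closest work is [14], whose lower bounds concern one-layer models. To our knowledge, no superpolynomial separation between depths $D+1$ and $D$ was known for any $D\ge2$ when class probabilities are forwarded.

Depth separations are known for neural networks [7, 23], and extending them to higher depths meets barriers from circuit complexity [24]. AND/OR circuits have a full depth hierarchy [10, 20], but those circuits cannot count as forests do. For circuits with few counting gates, lower bounds of $n^{\Omega(\log n)}$ are known [19, 21, 25]. These bounds depend on the total number of counting gates and not on their arrangement. They cannot separate our two models, because the deeper one uses far fewer forests than the shallower one is allowed.

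Several ingredients of our proofs are borrowed. The target concept is a form of pointer chasing, which separates rounds of communication [17] and rounds of linear queries [6]. The use of random restrictions to reduce size to degree follows [19, 25]. Comparing a short list of answers with the many table entries it would have to determine resembles the simultaneous-message bound of [2]. Lemma 4 is the entropy form of the repeated Cauchy–Schwarz argument of [3], also familiar from work on Sidorenko's conjecture [22]. The new ingredients are two round lower bounds for low-degree polynomial queries, Lemmas 5 and 7.

## 3 Preliminaries

Inputs lie in $\{0,1\}^n$ and labels in $\{-1,+1\}$. We write $\mathcal U$ for the uniform distribution, $[t]=\{1,\dots,t\}$, and $\log=\log_2$.

Each internal node of a *tree* compares one feature with a real threshold, and each leaf holds an arbitrary real number. A *forest* outputs the average of any finite number of trees. Weighted averages are included, since weights can be moved into the leaves.

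**Definition 1.** A *deep forest* is a sequence of layers of forests. A tree may split on the raw features and on the outputs of all forests in earlier layers. The last layer is a single forest, and the predicted label is $+1$ exactly when its output is positive. The *size* is the total number of leaves.

- $\mathcal H_{D,k}$ is the class of deep forests with at most $D$ layers and at most $k$ forests per layer.
- $\mathcal H^+_{D,k}$ is the larger class in which a tree may also split on the output of any individual tree in an earlier layer.

A binary class vector is determined by one number, and an average of forests is a forest. Hence $\mathcal H_{D,k}$ contains the cascade of [27], whose default setting has $k=8$. The class $\mathcal H^+_{D,k}$ also contains the variant of [16], which forwards individual tree predictions. Neither class limits the width or the tree size. Our size is within a factor of three of the parameter count in [14].

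**Definition 2** (following [14]). The *approximation complexity* $\mathcal C(\mathcal H,c,\mathcal U,\epsilon)$ is the least size of an $h\in\mathcal H$ with $\Pr_{x\sim\mathcal U}[h(x)\ne c(x)]\le\epsilon$. The *advantage* of a predictor is its probability of being correct minus $1/2$.

## 4 Main results

Section 4.1 introduces the target concept and three basic lemmas. Sections 4.2 and 4.3 treat fixed and growing depth. Section 4.4 explains the size of the gap.

### 4.1 Counting chains

Let $D\ge1$ and $m\ge2$. The input has $D+1$ *levels*, each made of $m+1$ *blocks* $x_{j,0},\dots,x_{j,m}$. A block in levels $1,\dots,D$ has $m$ bits, and a block in level $D+1$ is a single bit. Thus
$$n=(m+1)(Dm+1).$$
The *counting chain* $c_{D,m}$ is defined by
$$v_0=0,\qquad v_j=\|x_{j,v_{j-1}}\|_1\quad(j\in[D]),\qquad c_{D,m}(x)=(-1)^{x_{D+1,v_D}}.$$
The number of ones in the current block is a *pointer* to a block of the next level. A deep forest can follow one pointer per layer.

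**Lemma 1.** $\mathcal C(\mathcal H_{D+1,1},c_{D,m},\mathcal U,0)\le 2n$.

The construction has width $m$ and tree size at most $2(m+1)$. Apart from raw features, each layer uses only the output of the layer just before it.

For the lower bounds we pass to a query model. A *restriction* fixes some bits in levels $1,\dots,D$. It is *rich* if every block of these levels keeps at least $\sqrt m/8$ free bits. Given a restriction, let $X_j$ be the free bits of level $j$, and let $X=(X_1,\dots,X_{D+1})$ be uniform. Pointers still count all ones in a block, fixed or free.

**Definition 3.** A *query* is a pair $(F,\Theta)$. Here $F$ is a real function of $X$ that has degree at most $d$ in $X_{\le D}$ for each value of $X_{D+1}$, and $\Theta$ is a set of at most $S$ reals. Its *answer* records whether $F(X)>\theta$ for each $\theta\in\Theta$.

A *$(D,k,d,S)$-protocol* asks at most $k$ queries in each of $D$ rounds, chosen from the answers of earlier rounds. The *transcript* $T_j$ lists the answers of the first $j$ rounds. The prediction of $c_{D,m}$ is a function of $T_D$.

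A query has at most $S+1$ possible answers. The next lemma turns layers into rounds and size into degree.

**Lemma 2.** Let $m\ge 2^{100}$, $D\le m$ and $\delta\ge0$. Suppose that under every rich restriction, every $(D,k,d,S)$-protocol has advantage at most $\delta$. Then a deep forest $h$ of size at most $S$ has advantage at most $\delta+2m^{-1/4}$ in each of these cases:

1. $h\in\mathcal H_{D,k}$ and $S\le m^{d/2}$.
2. $h\in\mathcal H^+_{D,k}$, $(S+1)^{kD+1}\le m^{d/4}$, $d\le\log m$, and $m$ is sufficiently large in terms of $D$.

Leaf values may have unbounded precision. A standard counting bound makes this harmless.

**Lemma 3.** Let $\mathcal F$ be a linear space of real functions on a finite set $\Omega$, of dimension at most $\Delta$, and let $|\Theta|\le S$. As $F$ ranges over $\mathcal F$, the *table* $\big(\mathbf 1[F(a)>\theta]\big)_{a\in\Omega,\theta\in\Theta}$ takes at most $(S|\Omega|+1)^\Delta$ values.

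### 4.2 One more layer is more powerful than width and tree size

**Theorem 1.** For every $D\ge1$ there is $\alpha>0$ such that, for all sufficiently large $m$ and all $k\le n^\alpha$,
$$\mathcal C(\mathcal H_{D+1,1},c_{D,m},\mathcal U,0)\le 2n
\qquad\text{and}\qquad
\mathcal C\big(\mathcal H_{D,k},c_{D,m},\mathcal U,\tfrac12-n^{-\alpha}\big)\ge n^{\alpha\log n}.$$

Thus no polynomial increase in width or tree size compensates for one missing layer, however the model is trained.

For $D\ge2$, some polynomial bound on $k$ is necessary for this concept. With $D(m+1)=O(\sqrt n)$ forests, the first layer can count every block. A single tree with $2(m+1)^D$ leaves can then follow the chain.

The obstacle in the proof is that every query sees the whole input. A query can, for example, reveal the sum of all pointers in several levels. Conditioning on its answer destroys the product structure on which the usual pointer-chasing arguments rely.

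We instead place the true input at a random vertex of a $t$-dimensional cube of inputs. The cube is chosen so that its $2^t$ vertices share the same past transcript, yet typically point to $2^t$ different blocks. A degree-$d$ query has only $\binom{t}{\le d}$ degrees of freedom on the cube. When $d$ is a small multiple of $t$, this is far less than $2^t$. By Lemma 3, the answers at all vertices together are then too short to describe the blocks being pointed to. So a round can find the next pointer but learns almost nothing about its target. That ignorance lets us build the cube for the next round. Taking $t=\Theta(\log m)$ allows $d=\Theta(\log m)$, and Lemma 2 gives the size bound.

The separation does not come from compressing each forest into one number.

**Theorem 2.** For every $D,k\ge1$ there is $\alpha>0$ such that, for all sufficiently large $m$,
$$\mathcal C\big(\mathcal H^+_{D,k},c_{D,m},\mathcal U,\tfrac12-n^{-\alpha}\big)\ge n^{\alpha\log n}.$$

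Here the shallower model may forward quasi-polynomially many features, one for each tree. It still cannot match a model that has one more layer and forwards one number per layer.

### 4.3 The hierarchy persists at large depth

A deep forest chooses its depth during training, so it is natural to let $D$ grow with the input. The constant $\alpha$ in Theorem 1 decays with $D$, because each cube must be much smaller than the previous one. A second argument avoids this loss.

**Theorem 3.** Let $D,k\ge1$, $m\ge2$, $0<\epsilon<1/2$, and $\lambda=\lceil Dk\log m/\epsilon\rceil$. If $\lambda\le m^{1/100}$, then
$$\mathcal C\big(\mathcal H_{D,k},c_{D,m},\mathcal U,\tfrac12-\epsilon\big)\ge m^{\frac{\log m}{400\log\lambda}}.$$

The bound is $n^{\omega(1)}$ whenever $D$, $k$ and $1/\epsilon$ are $n^{o(1)}$. It is $n^{\Omega(\log n/\log\log n)}$ when they are polylogarithmic. In both cases, Lemma 1 shows that one more layer brings the size down to $2n$.

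The proof replaces the cube by a random grid that is chosen independently of the transcript. By hypercontractivity, the grid reproduces the joint distribution of the transcript and the next pointer. Low-degree queries still have few degrees of freedom on it. A fresh grid is used in each round, so the errors only add.

### 4.4 A larger gap requires new circuit lower bounds

The separation from one-layer models in [14] is exponential, while ours is quasi-polynomial. The next theorem, a consequence of known circuit simulations, explains the difference.

A $\mathsf{SYM}\circ\mathsf{AND}$ circuit applies a symmetric function to conjunctions of literals. The class $\mathsf{ACC}^0$ consists of constant-depth, polynomial-size circuits with AND, OR, NOT and modular counting gates for a fixed modulus.

**Theorem 4.**

1. A $\mathsf{SYM}\circ\mathsf{AND}$ circuit with $n$ inputs and $g$ conjunctions is expressed by a member of $\mathcal H_{2,1}$ of size at most $(g+1)(n+2)$.
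2. Suppose that majority is in $\mathsf{ACC}^0$. Then for every $D$ there is $b$ such that, for every $k$, each member of $\mathcal H^+_{D,k}$ of size $S\ge2$ is equivalent to a member of $\mathcal H_{2,1}$ of size at most $2^{b(\log S)^b}$.

By the first part, a bound of $n^{\omega(\log n)}$ in Theorem 1 for any $D\ge2$ would give the same bound against $\mathsf{SYM}\circ\mathsf{AND}$ circuits. To our knowledge, the best such bound for any polynomial-time function is still the $n^{\Omega(\log n)}$ of Razborov and Wigderson [19]; see also [21].

By the second part, any gap beyond quasi-polynomial between two fixed depths, both at least two, would prove that majority is not in $\mathsf{ACC}^0$. That problem remains open [11, 26].

## 5 Conclusion

Polynomial-size deep forests with a bounded number of forests per layer form a strict hierarchy in depth, even for weak approximation. From depth two on, the gap has the same order in the exponent as the strongest known lower bound for $\mathsf{SYM}\circ\mathsf{AND}$ circuits. The saturation after two layers observed in [1] is therefore not a general limit on what the architecture can express. Our results concern representation only. Whether layer-wise training can exploit every level of the hierarchy is left open.

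## Appendix A. Mathematical symbols and standard facts

| Symbol | Meaning |
|---|---|
| $D,\ k,\ S$ | number of layers, forests per layer, size bound |
| $d$ | degree of a query |
| $X_j,\ X_{j,v}$ | free bits of level $j$, and of its block $v$ |
| $v_j,\ T_j$ | $j$-th pointer, transcript of $j$ rounds |
| $H,\ I$ | entropy and mutual information, in nats |
| $\mathcal L(Z\mid R)$ | conditional distribution of $Z$ given $R$ |
| $\mathrm{TV}$ | total variation distance |
| $\binom t{\le d}$ | $\sum_{i\le d}\binom ti$ |

For $Z$ with values in a finite set $\Omega$, the *deficiency* is $\operatorname{def}(Z\mid R)=\ln|\Omega|-H(Z\mid R)$. It is the expected relative entropy of $\mathcal L(Z\mid R)$ from the uniform distribution, and it obeys the chain rule. We use three standard facts.

**(F1)** Let $Y=(Y_v)_v$ and $b_v=\mathrm{TV}(\mathcal L(Y_v\mid R),\mathcal U)$. Then $\mathbb E\sum_v b_v^2\le\frac12\operatorname{def}(Y\mid R)$. This follows from Pinsker's inequality and subadditivity of entropy.

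**(F2)** For every real function $f$, we have $\mathbb E f(Z)\le\operatorname{def}(Z)+\ln\mathbb E_{z\sim\mathcal U}\,e^{f(z)}$. This is the Donsker–Varadhan inequality.

**(F3)** A sum of $r$ independent fair bits takes any given value with probability at most $r^{-1/2}$.

## Appendix B. Complete proofs for Section 4.1

**Proof of Lemma 1.** For $j\in[D]$, layer $j$ has $m$ trees and outputs $v_j/m$. Its $i$-th tree first splits on the previous output to determine $v_{j-1}$, which takes $m+1$ branches. This step is omitted for $j=1$. In each branch the tree splits on the $i$-th bit of $x_{j,v_{j-1}}$ and outputs that bit. The average of the $m$ trees is $v_j/m$.

Layer $D+1$ is one tree. It determines $v_D$ in the same way and outputs $(-1)^{x_{D+1,v_D}}$. There are $Dm+1$ trees with at most $2(m+1)$ leaves each, so the size is at most $2n$. ∎

**Proof of Lemma 2.** For each forest, let $\Theta$ be the set of thresholds with which its output is compared anywhere in $h$. For the last forest take $\Theta=\{0\}$. Then $|\Theta|\le S$.

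Let $\tau$ assign an answer to each forest, and resolve all splits on forest outputs according to $\tau$. Each leaf indicator becomes a function $\ell^\tau$ of the raw input. Each forest output becomes a linear combination $F^\tau$ of these functions.

In layer $j$, the function $F^\tau$ depends only on the answers that $\tau$ gives to earlier layers. It equals the true output on every input for which those answers are correct. Asking the queries $(F^\tau,\Theta)$ layer by layer therefore reproduces $h$ in $D$ rounds. It remains to reduce the degree.

Put $q=1/(4\sqrt m)$. Leave each bit of levels $1,\dots,D$ free with probability $q$, and otherwise fix it uniformly at random, independently for all bits. Filling in the free bits uniformly gives a uniform input. By the Chernoff bound, the restriction fails to be rich with probability at most
$$D(m+1)e^{-\sqrt m/32}\le m^{-1/4}.$$
Call a pair consisting of a restriction and a value of $X_{D+1}$ *bad* if some $\ell^\tau$ has degree more than $d$ in the remaining bits. We claim that this has probability at most $m^{-1/4}$.

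*Case 1.* Each $\ell^\tau$ is either zero or the conjunction of the raw-feature tests on the path to its leaf. That conjunction does not depend on $\tau$. We may discard it if it is contradictory. Otherwise suppose it has $w>d$ distinct literals in levels $1,\dots,D$, and put $r=(1+q)/2$. The probability that none of them is falsified and more than $d$ remain free is at most
$$\binom w{d+1}q^{d+1}r^{w-d-1}\le\Big(\frac q{1-r}\Big)^{d+1}\le(4q)^{d+1}=m^{-(d+1)/2}.$$
The first inequality holds because a binomial probability is at most one. A union bound over the $S$ leaves proves the claim.

*Case 2.* Fix $\tau$ and $X_{D+1}$. A leaf indicator is an AND of at most $S$ split outcomes. Either outcome of a split on a tree's output is an OR of at most $S$ leaf indicators of that tree. Hence $\ell^\tau$ is an AND/OR formula of depth at most $2D$ and size at most $S^{2D}$.

We use the following form of the switching lemma [9, Theorem 1.1]. For an AND/OR formula of depth at most $p$ and size at most $s$, the restricted function has decision-tree depth at least $u$ with probability at most $(C_p\,q\log^p(2s))^u$, where $C_p$ depends only on $p$.

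Degree is at most decision-tree depth, and $\log S\le\log^2m$. So for large $m$, the degree of $\ell^\tau$ exceeds $d$ with probability at most $m^{-(d+1)/4}$. There are at most $S(S+1)^{kD}\le m^{d/4}$ pairs $(\ell,\tau)$, which proves the claim.

In both cases, redefine all query functions to be zero on bad pairs. For each restriction this gives a $(D,k,d,S)$-protocol, and it agrees with $h$ outside the bad pairs. Averaging over restrictions bounds the advantage of $h$ by $\delta+2m^{-1/4}$. ∎

**Proof of Lemma 3.** Take any $\Delta+1$ pairs $(a_i,\theta_i)$. There are reals $\gamma_i$, at least one of them positive, such that $\sum_i\gamma_iF(a_i)=0$ for all $F\in\mathcal F$. Thus $\sum_i\gamma_i(F(a_i)-\theta_i)$ does not depend on $F$.

This sum is positive if $F(a_i)>\theta_i$ holds exactly when $\gamma_i>0$. It is nonpositive if $F(a_i)>\theta_i$ holds exactly when $\gamma_i<0$. So the two patterns cannot both occur, and the tables have VC dimension at most $\Delta$. The Sauer–Shelah lemma gives the bound. ∎

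## Appendix C. Omitted details for Section 4.2

### C.1 Random cubes

Split the coordinates of a bit string into $t$ groups. A *cube* $Q=(Z_i^0,Z_i^1)_{i\in[t]}$ consists of two assignments to each group, which may coincide. For $a\in\{0,1\}^t$, the *vertex* $Q(a)$ uses $Z_i^{a_i}$ in group $i$.

Each bit of $Q(a)$ depends on one coordinate of $a$. Hence a polynomial of degree at most $d$ in $Q(a)$ has degree at most $d$ in $a$.

**Lemma 4.** For every random bit string $W$, there is a random cube $Q$ such that every vertex $Q(a)$ is distributed as $W$, and $\operatorname{def}(Q)\le2^t\operatorname{def}(W)$.

**Proof.** Start with $(Z_1^0,\dots,Z_t^0)$ distributed as $W$, and add the second assignments one at a time. At step $i$, write the current tuple as $(G,Z_i^0)$. Draw $Z_i^1$ from $\mathcal L(Z_i^0\mid G)$, independently of $Z_i^0$ given $G$.

The pairs $(G,Z_i^1)$ and $(G,Z_i^0)$ have the same distribution, so the new vertices are distributed as $W$. Moreover,
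$$\operatorname{def}(G,Z_i^0,Z_i^1)=\operatorname{def}(G)+2\operatorname{def}(Z_i^0\mid G)\le2\operatorname{def}(G,Z_i^0).$$
The deficiency therefore at most doubles in each of the $t$ steps. ∎

### C.2 The round lower bound at fixed depth

**Lemma 5.** Let $m$ be sufficiently large in terms of $D$, and put $s=\lfloor\log m/(25D^2)\rfloor$. Suppose that
$$k\binom{2Ds}{\le d}\ln\big(2^{2Ds}S+1\big)\le2^s.\tag{1}$$
Then under every rich restriction, every $(D,k,d,S)$-protocol has advantage at most $3D\,2^{-s/2}$.

**Proof.** For $0\le j\le D$, put $t_j=2(D+1-j)s$ and $M_j=2^{t_1+\dots+t_j}$. In particular, $M_0=1$ and $M_D=2^{D(D+1)s}$.

By induction on $j$, we construct finite random variables $R_j$ and $E_j$, jointly distributed with the uniform input $X$, with three properties.

- **(a)** $E_j$ is uniform on a set of size $M_j$ and independent of $(R_j,X_{>j})$. The pair $(X_{\le j},T_j)$ is a function of $(R_j,E_j)$.
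- **(b)** $I(R_j;X_{>j})\le2^{1+s-t_j}M_j$.
- **(c)** Let $N_j$ be the number of distinct pointers $v_j(R_j,e)$ as $e$ ranges over the values of $E_j$. Then $\mathbb EN_j\ge(1-4j2^{-s})M_j$.

Thus $R_j$ lists $M_j$ possible histories, and $E_j$ selects the true one. The list points to almost $M_j$ different blocks but carries far less than $M_j$ nats of information about them.

For $j=0$, take $R_0$ and $E_0$ constant. For the step from $j-1$ to $j$, abbreviate
$$R=R_{j-1},\quad E=E_{j-1},\quad M=M_{j-1},\quad t=t_j,\quad W=X_j,\quad Y=X_{>j}.$$
Since $t_{j-1}=t+2s$, the induction hypothesis (b) gives
$$2^tI(R;W,Y)\le2^{1-s}M.\tag{2}$$

*Step 1: the construction and property (a).* Split the bits of $W$ into $t$ groups so that every block has at least $\lfloor\sqrt m/(8t)\rfloor$ bits in each group. This is possible because the restriction is rich.

Given $(R,Y)$, draw a cube $Q$ by applying Lemma 4 to $\mathcal L(W\mid R,Y)$. Draw $E$ and $A\in\{0,1\}^t$ uniformly, independently of each other and of $(R,Y,Q)$. Then $(R,E,Y,Q(A))$ has the same distribution as $(R,E,Y,W)$, so we may take $W=Q(A)$.

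The variable $W$ is uniform and independent of $Y$. Hence Lemma 4 gives
$$\operatorname{def}(Q\mid R,Y)\le2^t\operatorname{def}(W\mid R,Y)=2^tI(R;W\mid Y).\tag{3}$$

For each $e$, the pair $(R,e)$ determines a value $x_{<j}(R,e)$ of the earlier levels and a transcript of $j-1$ rounds. It therefore determines the queries of round $j$. Let $\Pi$ list the answers to these queries at the inputs $(x_{<j}(R,e),Q(a),Y)$, for all $e$ and all $a$. Define
$$R_j=(R,Q,\Pi),\qquad E_j=(E,A).$$
The list $\Pi$ is a function of $(R,Q,Y)$, so $E_j$ is independent of $(R_j,Y)$. Its entry at $(E,A)$ gives the true answers of round $j$. This proves (a).

*Step 2: property (b).* Fix $R$, $Q$, $e$ and one query. For every value of $Y$, the query function is a polynomial of degree at most $d$ in $a$. By Lemma 3 and (1), the list $\Pi$ takes at most $\exp(2^sM)$ values given $(R,Q)$.

Also, $I(Q;Y\mid R)\le\operatorname{def}(Q\mid R,Y)$. The chain rule, (3) and (2) now give
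$$\begin{aligned}
I(R_j;Y)&\le I(R;Y)+2^tI(R;W\mid Y)+2^sM\\
&\le 2^tI(R;W,Y)+2^sM\\
&\le(2^{1-s}+2^s)M\le2^{1+s-t}M_j .
\end{aligned}$$

*Step 3: property (c).* Fix $R$, and list in increasing order the $N_{j-1}\le M$ distinct blocks $v_{j-1}(R,e)$ of level $j$. In a cube, each of these blocks produces $2^t$ pointers, one for each vertex. Call a block *colliding* if two of its pointers are equal, or if one of them equals a pointer of an earlier block in the list. Let $B$ be the number of colliding blocks. The pointers of the other blocks are all distinct, so
$$N_j\ge2^t(N_{j-1}-B).\tag{4}$$

First suppose that the cube is uniformly distributed. Its parts in different blocks are then independent. Condition on the earlier blocks. Any two vertices use independent assignments in some group. By (F3) applied to that group, their pointers in the current block agree with probability at most
$$\lfloor\sqrt m/(8t)\rfloor^{-1/2}\le m^{-1/5}\le2^{-5D^2s}.$$
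The same bound holds for agreement between a current pointer and a given earlier one. There are at most $2^tM_j\le2^{4D^2s}$ pairs to consider. So the current block collides with conditional probability at most $2^{-s}$. It follows that
$$\ln\mathbb E_{Q\sim\mathcal U}\exp(B)\le M\ln(1+2\cdot2^{-s})\le2^{1-s}M.$$

Now return to the actual cube. Apply (F2) for each value of $(R,Y)$, and average. By (3) and (2),
$$\mathbb EB\le\operatorname{def}(Q\mid R,Y)+2^{1-s}M\le4\cdot2^{-s}M.$$
Together with (4), this proves (c) and completes the induction.

*Step 4: the prediction.* Let $b_v=\mathrm{TV}(\mathcal L(X_{D+1,v}\mid R_D),\mathcal U)$, so that $b_v\le1/2$. By (a), given $R_D$ and $E_D=e$, the prediction and the pointer are fixed. The prediction is then correct with probability at most $\frac12+b_{v_D(R_D,e)}$.

Choose one index $e$ for each distinct pointer, and apply Cauchy–Schwarz to those indices. The advantage is at most
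$$\mathbb E\,\frac1{M_D}\sum_eb_{v_D(R_D,e)}\le\frac{M_D-\mathbb EN_D}{2M_D}+\Big(\frac1{M_D}\,\mathbb E\sum_vb_v^2\Big)^{1/2}.$$
By (c), the first term is at most $2D2^{-s}$. Since $t_D=2s$, property (b) gives $\operatorname{def}(X_{D+1}\mid R_D)\le2^{1-s}M_D$. By (F1), the second term is at most $2^{-s/2}$. ∎

### C.3 Proofs of Theorems 1 and 2

The upper bound is Lemma 1. For the lower bounds, take $s$ as in Lemma 5. Choose $\beta\in(0,1)$, depending only on $D$, such that $2D\,H_2(\beta/(2D))\le1/3$. Here $H_2$ is the binary entropy in bits. Put $d=\lfloor\beta s\rfloor$. Then $d=\Theta(\log m)$, $d\le\log m$, and
$$\binom{2Ds}{\le d}\le2^{s/3}.$$
If $S\le m^{d/2}$, then $\ln(2^{2Ds}S+1)=O(\log^2m)$, which is at most $2^{s/3}$ for large $m$. Hence (1) holds for all such $S$ and all $k\le2^{s/3}$.

For Theorem 1, take $S=\lfloor m^{d/2}\rfloor$ and use case 1 of Lemma 2. For Theorem 2, take $S=\lfloor m^{d/(4kD+4)}\rfloor-1$ and use case 2. In both cases, Lemma 5 shows that every deep forest of size at most $S$ in the class has advantage at most
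$$3D\,2^{-s/2}+2m^{-1/4}.$$
Since $n=\Theta(m^2)$, this advantage is $n^{-\Omega(1)}$, while $2^{s/3}=n^{\Omega(1)}$ and $S=n^{\Omega(\log n)}$. The constants depend only on $D$ in Theorem 1, and only on $D$ and $k$ in Theorem 2. A sufficiently small $\alpha$ gives both statements. ∎

## Appendix D. Omitted details for Section 4.3

### D.1 Random grids

A *random grid* $Q:[L]^t\to\{0,1\}^r$ is drawn as follows. Independently for each coordinate $i\in[r]$, choose a uniform position $\gamma(i)\in[t]$ and a uniform function $\phi_i:[L]\to\{0,1\}$. Put
$$Q(a)_i=\phi_i(a_{\gamma(i)}).$$
For each $a$, the string $Q(a)$ is uniform.

A monomial of degree at most $d\le t$ in $Q(a)$ depends on at most $d$ symbols of $a$. Hence polynomials of degree at most $d$ in $Q(a)$ lie in a space of functions of $a$ of dimension at most $\binom tdL^d\le(tL)^d$.

**Lemma 6.** Let $f$ be a function on $\{0,1\}^r$ with at most $\Gamma$ values, and let $0<\eta<1$. Suppose that $t\ge2\log(\Gamma/\eta)$ and $L\ge2t/\eta^2$. Let $A\in[L]^t$ and $W\in\{0,1\}^r$ be uniform and independent of $Q$. Then
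$$\mathbb E_Q\,\mathrm{TV}\big(\mathcal L(f(Q(A))\mid Q),\ \mathcal L(f(W))\big)\le2\eta.$$

**Proof.** We use small-set expansion [18, Section 9.5]. Let $W'$ be obtained from $W$ by keeping each bit with probability $\rho$ and resampling it otherwise, independently for all bits. Then for any set of density $\mu$, both $W$ and $W'$ lie in the set with probability at most $\mu^{2/(1+\rho)}$.

Fix a value of $f$. Let $\mu$ be its probability under $W$, and let $\mu_Q$ be its probability under $Q(A)$ given $Q$. Then $\mathbb E\mu_Q=\mu$.

Suppose that $\mu\ge\eta/\Gamma$, so that $\mu^{-2}\le2^t$. If $a$ and $a'$ agree in a fraction $\rho$ of their positions, then $(Q(a),Q(a'))$ is distributed as $(W,W')$. Both strings give the chosen value with probability at most
$$\mu^{2/(1+\rho)}\le\mu^{2-2\rho}\le\mu^22^{\rho t}.$$
For independent uniform $a$ and $a'$, the count $\rho t$ is binomial with parameters $t$ and $1/L$. Therefore
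$$\mathbb E\mu_Q^2\le\mu^2(1+1/L)^t\le\mu^2(1+2t/L)\le\mu^2(1+\eta^2).$$
This gives $\mathbb E|\mu_Q-\mu|\le\eta\mu$.

These values contribute at most $\eta$ to the expected $\ell_1$ distance. The remaining values have total probability at most $\eta$, so they contribute at most $2\eta$. Total variation is half the $\ell_1$ distance. ∎

### D.2 The round lower bound at growing depth

**Lemma 7.** Under the assumptions of Theorem 3, put $d=\lfloor\log m/(100\log\lambda)\rfloor$ and $S=\lfloor m^{d/2}\rfloor$. Under every rich restriction, every $(D,k,d,S)$-protocol has advantage at most $5D/\lambda$.

**Proof.** Since $2\le\lambda\le m^{1/100}$, we have $d\ge1$ and $m\ge2^{100}$. Also $Dk\log m\le\lambda/2$, so $\lambda\ge200$. Set
$$\Gamma=(S+1)^{kD}(m+1),\qquad\eta=1/\lambda,\qquad t=\lambda^2,\qquad L=\lambda^5.$$
Then $\log\Gamma\le Dk\log^2m\le\lambda^2/4$, so these parameters satisfy the assumptions of Lemma 6. Moreover $d\le t$ and $\ln(SL^t+1)\le\lambda^3$.

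Let $X_{\ne j}$ denote all levels other than level $j$. For $0\le j\le D$, define
$$\delta_j=\mathbb E\,\mathrm{TV}\big(\mathcal L(X_{j+1,v_j}\mid T_j,X_{\ne j+1}),\ \mathcal U\big).$$
The conditioning determines $v_j$. Thus $\delta_j$ measures what $j$ rounds reveal about the block that must be read next. Clearly $\delta_0=0$, and the advantage is at most $\delta_D$. It suffices to prove that
$$\delta_j\le\delta_{j-1}+5\eta\qquad(j\in[D]).$$

Fix the values of $X_{<j}$ and $X_{>j+1}$. We prove the inequality for the corresponding conditional versions of $\delta_{j-1}$ and $\delta_j$, and the general case follows by averaging. Write
$$W=X_j,\qquad Y=X_{j+1},\qquad T=T_{j-1},\qquad V=v_j.$$
The pointer $V$ is a function of one fixed block of $W$. Let $\nu$ be its distribution. By richness and (F3), we have $\max_v\nu(v)\le\sqrt8\,m^{-1/4}\le m^{-1/5}$.

Generate $W$ as $Q(A)$, where the random grid $Q$, the uniform index $A$, and $Y$ are independent.

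*Step 1: the grid does not reveal the pointer.* Applying a function cannot increase total variation. So the definition of $\delta_{j-1}$ gives
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(T,V\mid Y),\ \mathcal L(T\mid Y)\otimes\nu\big)\le\delta_{j-1}.$$
For each value of $Y$, apply Lemma 6 to the map $W\mapsto(T,V)$. Conditioning additionally on $Q$ moves each of the two distributions above by at most $2\eta$ in expectation. By the triangle inequality,
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(V\mid T,Q,Y),\ \nu\big)\le\delta_{j-1}+4\eta.\tag{5}$$

*Step 2: a short description separates the pointer from the next level.* The transcript $T$ determines the queries of rounds $1,\dots,j$, of which there are at most $Dk$. Let $\Pi$ consist of $T$ and the tables of answers to these queries at all inputs $(Q(a),Y)$, for $a\in[L]^t$. By Lemma 3, the natural logarithm of the number of values of $\Pi$, given $Q$, is at most
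$$\ln\Gamma+Dk\,(tL)^d\ln(SL^t+1)\le\lambda^{7d+5}.$$
Since $Y$ is uniform and independent of $Q$, we obtain
$$\operatorname{def}(Y\mid Q,\Pi)\le\lambda^{7d+5}.\tag{6}$$

Fix $Q$ and a value of $\Pi$, consisting of a transcript $\tau$ and a list of tables. The event that $\Pi$ takes this value is the intersection of two conditions:

- The queries determined by $\tau$ have the listed tables. This is a condition on $Y$ alone.
- The entries at $A$ of the listed tables for rounds before $j$ agree with $\tau$. This is a condition on $A$ alone.

Hence $A$ and $Y$ are independent given $(Q,\Pi)$. Also, $\Pi$ contains $T$ and is a function of $(T,Q,Y)$. Since $V$ is a function of $(Q,A)$, it follows that
$$\mathcal L(V\mid Q,\Pi)=\mathcal L(V\mid Q,\Pi,Y)=\mathcal L(V\mid T,Q,Y).\tag{7}$$

*Step 3: the next block stays nearly uniform.* Let $b_v=\mathrm{TV}(\mathcal L(Y_v\mid Q,\Pi),\mathcal U)$. The pair $(W,T_j)$ is a function of $(Q,\Pi,A)$. Convexity of total variation and the independence in Step 2 give
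$$\delta_j\le\mathbb E\sum_v\Pr[V=v\mid Q,\Pi]\,b_v.$$
Since $0\le b_v\le1$, equations (5) and (7) bound the right side by
$$\delta_{j-1}+4\eta+\mathbb E\sum_v\nu(v)b_v.$$
By Cauchy–Schwarz, (F1) and (6),
$$\mathbb E\sum_v\nu(v)b_v\le\Big(m^{-1/5}\,\mathbb E\sum_vb_v^2\Big)^{1/2}\le\big(m^{-1/5}\lambda^{7d+5}\big)^{1/2}\le\eta.$$
The last step uses $\lambda^{7d+7}\le\lambda^{14d}\le m^{0.14}$. Thus $\delta_j\le\delta_{j-1}+5\eta$. ∎

### D.3 Proof of Theorem 3

Take $d$ and $S$ as in Lemma 7. We have $m\ge2^{100}$, $D\le\lambda\le m$, and $\epsilon\ge1/\lambda\ge m^{-1/100}$. By Lemma 7 and case 1 of Lemma 2, every member of $\mathcal H_{D,k}$ of size at most $S$ has advantage at most
$$\frac{5D}\lambda+2m^{-1/4}\le\frac{5\epsilon}{\log m}+2m^{-1/4}<\epsilon.$$
So advantage $\epsilon$ requires size greater than $m^{d/2}$. Finally, $d\ge1$ implies $d\ge\log m/(200\log\lambda)$. ∎

## Appendix E. Omitted details for Section 4.4

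**Proof of Theorem 4.** For the first part, a conjunction is a tree with at most $n+1$ leaves and values in $\{0,1\}$. The forest of these $g$ trees outputs the fraction of satisfied conjunctions. A second-layer tree with $g+1$ leaves applies the symmetric function to this fraction.

For the second part we use two published simulations.

- Every linear threshold function of $r$ bits, with arbitrary real weights, has a constant-depth majority circuit of size polynomial in $r$ [8].
- Every circuit of size $s$ and fixed depth, with AND, OR, NOT and modular gates for a fixed modulus, is equivalent to a $\mathsf{SYM}\circ\mathsf{AND}$ circuit of size $2^{(\log s)^{O(1)}}$ [4].

A deep forest of size $S$ reads at most $S$ raw features. Each leaf indicator is an AND of at most $S$ split outcomes. Each comparison of a tree or forest output with a threshold is a linear threshold function of at most $S$ leaf indicators. By the first simulation, the deep forest has a majority circuit of depth $O(D)$ and size $S^{O(1)}$.

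If majority is in $\mathsf{ACC}^0$, replace each majority gate by such a circuit. The depth stays bounded in terms of $D$, and the size stays polynomial in $S$. The second simulation and the first part of the theorem complete the proof. ∎
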